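# Generalizing complier effects from a random share of many weak covariates: Identification in index models with dependent covariates

Claude

*Autonomous unpublished manuscript*

## Abstract

Generalizing a complier effect from an experiment requires adjusting for the covariates that drive both selection and the effect. Researchers who lack some of these covariates often use the measured ones as a benchmark for the rest. This paper asks what the measured covariates can actually reveal.

Suppose each covariate on a complete list is measured independently with a known probability $\rho>0$. Suppose also that the selection odds are an unknown smooth function of a few additive indices, whose terms have size at most $\eta$ and a bounded sum of squares. First, we prove that, under moment and overlap bounds, the target complier average causal effect (T-CACE) can be recovered from the population distribution of the measured data, with an error that vanishes in probability as $\eta\to0$. No model is needed for the outcome, for compliance, or for the dependence among covariates. Second, we show that in this setting an estimate can be stable under random deletion of measured covariates and still be biased. Third, we show that no rule has worst-case error of smaller order than $1/\log(1/\eta)$, while closed-form weights attain order $\eta$ under independent covariates and logistic selection. The general result is an identification theorem and does not supply a usable rate.

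## 1 Introduction

Chen and Huang (2025) identify the T-CACE by combining an instrumental variable with two exchangeability assumptions. Both assumptions require that enough covariates be measured in the study and in the target population. When this is in doubt, the usual response is a sensitivity analysis calibrated by *benchmarking*: the researcher deletes a measured covariate and treats the resulting change as a guide to the unmeasured ones.

The best-known rationale for learning from measured covariates in this way is due to Altonji, Elder and Taber (2005). They regard the measured covariates as a random selection from a long list, no member of which dominates. The difficulty is dependence. A measured covariate may proxy for omitted ones or mask them, so its apparent strength is not a random draw from the true strengths. Existing treatments handle this with linear models and added restrictions on the dependence.

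We show that a model for the dependence is unnecessary. If the measurement probability is known and selection follows an index model with many small terms, then under moment bounds the bias from the omitted covariates can be removed, in the limit, altogether. This holds for any fixed positive measurement probability, so most of the covariates may be missing. The logistic model of Chen and Huang is covered when it holds for the complete list with small coefficients, and the link function need not be known.

The correction uses information that benchmarking discards. It regresses the effect on one random batch of measured covariates, regresses the fitted values on another batch, and continues in this way. A signed combination of these iterated regressions is then averaged over the target population. The coefficients of the combination do not depend on the population or on the number of covariates.

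Section 2 gives notation and related work. Section 3 states the identification theorem, and Section 4 constructs the correction. Section 5 shows why stability of an estimate is not enough and gives lower bounds for every rule. Section 6 concludes. Proofs are in the Supplementary Materials.

### 1.1 Motivating Example: Benchmarking in a deep canvassing experiment

Chen and Huang generalize a canvassing experiment of Kalla and Broockman (2020) using 33 covariates. Their estimate loses significance once omitted variables may change the weights by a factor of $\Gamma=1.95$. Deleting one measured covariate at a time gives factors between 1.03 and 1.96, from which they conclude that only a very strong omitted moderator could overturn the finding.

This comparison addresses one omitted variable. The threat may instead come from many weak ones. As a stylized example, let $X_1,\dots,X_d$ be independent fair signs in the study. Let the target-to-study density ratio be $\prod_j(1+X_j/\sqrt d)$, let everyone comply, and let the effect be $\sum_jX_j/\sqrt d$. The T-CACE is 1, while adjusting for $k$ covariates gives $k/d$. Yet every leave-one-out factor tends to 1 as $d$ grows.

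In this example one can simply divide by the measured share. Theorem 5.1 shows that such extrapolation fails when covariates are dependent, as survey items typically are.

## 2 Background

Let $S=1$ denote the study and $S=0$ the target population. Let $Z$ be assignment, $D$ treatment received and $Y$ the outcome, with integrable potential values $D(z)$ and $Y(z)$. The estimand is

$$\tau=\mathbb E[Y(1)-Y(0)\mid D(1)>D(0),\,S=0].$$

The complete covariate vector is $X=(X_0,X_1,\dots,X_d)$. The block $X_0$ holds covariates that are measured deliberately, and it may be empty. Write $P$ and $Q$ for the laws of $X$ in the study and the target, and $w=dQ/dP$. Thus $w$ is proportional to the odds $\mathbb P(S=0\mid X)/\mathbb P(S=1\mid X)$. Inner products and unmarked norms are those of $L^2(P)$. Define

$$\delta_Y=\mathbb E[Y(1)-Y(0)\mid X,S=1],\qquad \delta_D=\mathbb E[D(1)-D(0)\mid X,S=1],$$

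and let $\bar p=\mathbb E_P\delta_D$ be the study's compliance rate.

**Assumption 1 (Validity Given the Complete List).** In the study, $Z$ is randomized with a probability in $(0,1)$ that depends only on $X_0$. The ratio $w$ exists. Monotonicity, exclusion, relevance and the two exchangeability assumptions of Chen and Huang (their Assumptions 2–4) hold with the complete vector $X$.

Their identification theorem then gives

$$\tau=\frac{\langle w,\delta_Y\rangle}{\langle w,\delta_D\rangle}.$$

**Assumption 2 (Random Measurement).** Each $j\in[d]=\{1,\dots,d\}$ belongs to the measured set $A$ independently with a known probability $\rho\in(0,1)$. The researcher knows the law of $(X_0,X_A,Z,D,Y)$ in the study and the law of $(X_0,X_A)$ in the target.

The population is fixed, and probabilities in our theorems refer to the draw of $A$. A *rule* is a function of $A$ and these two laws. We do not treat sampling error.

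For $B\subseteq[d]$, let $\Pi_Bf=\mathbb E_P[f\mid X_0,X_B]$. These are orthogonal projections whose ranges increase with $B$. Adjusting only for $(X_0,X_B)$ uses the weights $\Pi_Bw$ and returns

$$\tau(B)=\frac{\langle w,\Pi_B\delta_Y\rangle}{\langle w,\Pi_B\delta_D\rangle}.$$

For $B\subseteq A$, the functions $\Pi_B\delta_Y$ and $\Pi_B\delta_D$ are differences between regressions in the two arms, so they are known. Hence, for $\delta\in\{\delta_Y,\delta_D\}$, the researcher also knows

$$\langle w,\Pi_{B_1}\cdots\Pi_{B_k}\delta\rangle=\mathbb E_Q[\Pi_{B_1}\cdots\Pi_{B_k}\delta],\qquad k\ge1,\quad B_1,\dots,B_k\subseteq A. \tag{1}$$

The closest work is Altonji, Elder and Taber (2005), from whom we take the ideas of random measurement and non-dominance. They derive an equal-selection condition in a linear index model. Altonji, Conley, Elder and Taber (2019) allow dependent covariates through a factor model, and Oster (2019) corrects regression coefficients under proportional selection. Diegert, Masten and Poirier (2025) use random sampling of covariates to compare sensitivity parameters in linear regression, and show that Oster's parameter need not approach one under equal selection.

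A second literature bounds omitted confounding by a chosen multiple of measured confounding (Cinelli and Hazlett, 2020; Huang, 2024; McClean, Branson and Kennedy, 2024). There the relation between the two is an input. Here we derive the omitted bias from the way covariates are measured.

Our tools have several sources. Polynomial extrapolation from incomplete data appears in Good and Toulmin (1956), Moitra and Saks (2013) and Kong and Valiant (2018). Polynomial acceleration is standard in inverse problems (Engl, Hanke and Neubauer, 1996). We also use the junta theorem of Friedgut (1998), the alternating chains of Markov (1958), and an energy-increment argument of the kind used for Szemerédi's regularity lemma.

## 3 Identifying the T-CACE from a Random Share of the Covariates

We first formalize "many weak covariates."

**Definition (Diffuse Index Function).** Fix $K\ge1$ and $\eta>0$. A function belongs to $\mathcal I(K,\eta)$ if it can be written as

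$$F(X_0,L),\qquad L=\sum_{j=1}^df_j(X_0,X_j)\in\mathbb R^k,\quad k\le K,$$

where the following hold.

- (a) For every $x_0$, $|F(x_0,0)|\le K$ and $|F(x_0,l)-F(x_0,l')|\le K|l-l'|e^{K(|l|+|l'|)}$.
- (b) $\mathbb E_P\exp\{(|L|^2+\sum_j|f_j|^2)/K\}\le2$.
- (c) $\mathbb E_P|f_j|^2\le\eta^2$ for every $j\ge1$.

Neither $F$ nor the $f_j$ is known. Under logistic selection with index $L=\sum_j\beta_jX_j$, the ratio $w$ is a constant times $e^{-L}$. For bounded covariates, the conditions hold if $L$ has sub-Gaussian tails, $\sum_j\beta_j^2$ is bounded and $\max_j|\beta_j|$ is small.

Condition (c) concerns a covariate's own term in the complete model. A covariate with a small term may still be an excellent proxy for the whole index. Factors, clusters, duplicates and deterministic relations among covariates are all allowed.

**Assumption 3 (Diffuse Selection or Diffuse Effects).** We have $\|w\|\le K$, $\|\delta_Y\|\le K\bar p$, $\|\delta_D\|\le K\bar p$ and $\langle w,\delta_D\rangle\ge\bar p/K>0$. In addition, at least one of the following holds:

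- (i) $w\in\mathcal I(K,\eta)$;
- (ii) $\delta_Y/\bar p$ and $\delta_D/\bar p$ both belong to $\mathcal I(K,\eta)$.

**Theorem 3.1 (Identification under Random Measurement).** For every $K\ge1$, $\rho\in(0,1)$ and $\varepsilon>0$, there are $\eta>0$ and a rule $\hat\tau$, both depending only on $(K,\rho,\varepsilon)$, such that for every $d$ and every population satisfying Assumptions 1–3,

$$\mathbb P_A\big(|\hat\tau-\tau|>\varepsilon\big)\le\varepsilon.$$

*Proof.* See §A.

Under (i), the effect and compliance functions are restricted only by the displayed bounds. Under (ii), the same is true of selection. The rule does not need to know which case holds. Because the bounds are relative to $\bar p$, the theorem also covers arbitrarily low compliance rates.

Assumption 2 is essential, and it cannot be verified from the data. It excludes the possibility that covariates are missing because they are of a different kind from those measured.

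## 4 Constructing the Correction

It suffices to recover $\theta=\langle w,\delta\rangle$ for one function $\delta$ at a time. We first build a combination of the quantities in (1) whose average over $A$ is close to $\theta$. We then make it accurate for the single $A$ that was drawn.

### 4.1 Iterated Regressions

A *scheme* consists of rates $a_1,\dots,a_N\in(0,1/4]$ and a finite real linear combination of nonempty words. The letters of a word are nonempty subsets $I\subseteq[N]$. The *cost* of the scheme is $2\sum_ta_t$.

Given batches $\mathbf A=(A_1,\dots,A_N)$ of covariates, replace each letter $I$ by $\Pi_{\bigcup_{t\in I}A_t}$ and read each word as a product. Call the resulting operator $R(\mathbf A)$. Write $\mathbf A\cup B$ for the batches with $B$ added to each, and $\mathbf A\setminus V$ for the batches with $V$ removed from each.

For $\lambda\in[1,2]$, let $\mathbb E_\lambda$ denote expectation when each covariate enters batch $t$ with probability $\lambda a_t$, independently across covariates and batches. Put $M_B=\mathbb E_\lambda R(\mathbf A\cup B)$.

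**Lemma 4.1 (Reproducing Polynomials of an Index).** For every integer $r\ge0$ and all $\gamma>0$ and $\rho\in(0,1)$, there is a scheme of cost at most $\rho$ with the following properties, for every $d$, $P$, $\lambda$ and $B$.

- (a) $M_B$ is self-adjoint and $0\preceq M_B\preceq I$.
- (b) Let $L=\sum_jf_j(X_0,X_j)$ and $\Lambda=(1+|L|^2+\sum_j|f_j|^2)^{1/2}$. Let $L^\alpha$ be a monomial of degree at most $r$, and let $h$ be a function of $(X_0,X_B)$ with $\|h\Lambda^r\|<\infty$. Then
$$\|(I-M_B)(hL^\alpha)\|\le\gamma\|h\Lambda^r\|.$$

*Proof.* See §B.1.

The idea is easiest to see for $r=1$. Let $H$ be the average projection onto a batch of density $q$. Inverse probability weighting shows that $L$ has little mass on eigenvalues of $H$ far below $q$, whatever the dependence. The measured set can supply about $T=\rho/q$ independent batches, so degree-$T$ polynomials in $H$ without constant term can be estimated without bias. Such a polynomial can climb from 0 to nearly 1 over a distance of order $1/T^2$. For small $q$, this distance is much less than $q$.

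### 4.2 Stabilized Correction

Fix a scheme of cost at most $\rho$, and set

$$\Phi(\mathbf A)=\langle w,R(\mathbf A)\delta\rangle.$$

View $\mathbf A$ as an $N\times d$ binary array with one column per covariate. Let $\pi_\lambda=\bigotimes_t\mathrm{Bernoulli}(\lambda a_t)$. The rule uses a tolerance $\varepsilon$ and integers $0=s_0\le s_1\le\cdots$.

1. Draw $\lambda$ uniformly from $[1,2]$. Independently for each $j\in A$, give column $j$ the value $v\ne0$ with probability $\pi_\lambda(v)/\rho$, and the value $0$ otherwise. Set all other columns to $0$.
2. For $B\subseteq A$, define $\Theta(B)=\mathbb E[\Phi(\mathbf A\cup B)\mid A]$. This is known, by (1).
3. Start from $B_0=\emptyset$. At step $i$, look for a set $B'$ with $B_i\subseteq B'\subseteq A$, $|B'|\le s_{i+1}$ and $|\Theta(B')-\Theta(B_i)|>2\varepsilon$. If one exists, let $B_{i+1}$ be the first in a fixed order. Otherwise stop and report $\hat\theta=\Theta(B_i)$.

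Step 1 is well defined because $\pi_\lambda(v\ne0)\le\rho$. After averaging over $A$, the columns are independent with law $\pi_\lambda$ given $\lambda$. Step 3 deals with strong proxies by placing them in every regression.

**Theorem 4.2 (Consistency of the Stabilized Correction).** For every $K\ge1$, $\rho\in(0,1)$ and $\varepsilon>0$, there are a scheme, integers $s_i$ and a number $\eta>0$ with the following property. Suppose $A$ is drawn as in Assumption 2, $\|w\|\le K$, $\|\delta\|\le K$, and at least one of $w,\delta$ belongs to $\mathcal I(K,\eta)$. Then the rule stops, and

$$\mathbb P_A\big(|\hat\theta-\langle w,\delta\rangle|>6\varepsilon\big)\le\varepsilon.$$

*Proof.* See §§B.2–B.5.

The proof iterates a regularity argument, and the $\eta$ it produces is far too small for numerical use.

### 4.3 Closed-Form Weights for Independent Covariates

Suppose $X_0$ is empty, the covariates are independent under $P$, and the log odds of selection are additive. Then $w=\prod_jw_j(X_j)$, where $w_j$ is the marginal density ratio of $X_j$. Each $w_j$ with $j\in A$ is known. Define the Horvitz–Thompson weights

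$$\tilde w=\prod_{j\in A}\Big(1+\frac{w_j-1}{\rho}\Big).$$

**Proposition 4.3 (Inflated Weights).** In this setting, put $\chi_j=\|w_j-1\|$. Suppose that $\sum_j\chi_j^2\le K$ and $\max_j\chi_j\le\eta$. Under Assumption 2, for every $\delta\in L^2(P)$, we have $\mathbb E_A\langle\tilde w,\delta\rangle=\langle w,\delta\rangle$ and

$$\operatorname{Var}_A\langle\tilde w,\delta\rangle\le\frac{1-\rho}{\rho}\Big(1+\frac K\rho\Big)e^{K/\rho}\,\eta^2\operatorname{Var}_P(\delta).$$

*Proof.* See §B.6.

The correction thus amounts to using $\tilde w$, which may be negative, as the selection weight in the weighted Wald ratio. Under the norm and first-stage bounds of Assumption 3, its error is of order $\eta$ in probability.

## 5 Practical Considerations

All populations constructed in this section have Gaussian covariates, logistic selection, full compliance and linear effects.

### 5.1 Stable Estimates Can Be Biased

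One might hope to extrapolate from the way the usual estimate and weights change as covariates are added. Give the covariates independent uniform labels $U_j$, and let $A(t)=\{j:U_j\le t\}$, with $A=A(\rho)$.

**Theorem 5.1 (Failure of Extrapolation from Benchmarks).** Fix $\rho\in(0,1)$. There are two sequences of populations satisfying Assumptions 1–3, with $K=16$ and $\eta\to0$, such that in both

$$\sup_{t\le\rho}|\tau(A(t))|\to0,\qquad \sup_{t\le\rho}\Big|\log\|\Pi_{A(t)}w\|^2-\frac{3+\rho}{1+\rho}\,t\Big|\to0$$

in probability. The T-CACE equals $0$ in the first sequence and tends to $(1-\rho)/2$ in the second.

*Proof.* See §C.1.

The two sequences have the same limiting path of estimates and the same limiting growth in the variance of the weights. The rule of Theorem 3.1 distinguishes them.

### 5.2 Limits of Any Correction

**Theorem 5.2 (Lower Bounds).** Fix $\rho,\eta\in(0,1)$ and $K=16$.

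- (a) Let $n=\lceil2/\eta^2\rceil$ and $m=\max\{2,\lceil\log(2n)/\log(1/\rho)\rceil\}$. Every rule has error at least $1/m$, with probability at least $1/4$, on some population satisfying Assumptions 1–3.
- (b) Suppose the term $\sum_j|f_j|^2$ is removed from the definition of $\mathcal I(K,\eta)$. Then every rule has error at least $(1-\sqrt\rho)^{1/2}$, with probability at least $1/4$, on some population satisfying the weakened assumptions.

*Proof.* See §C.2.

By part (a), an accuracy of $\varepsilon$ requires $\eta$ to be exponentially small in $1/\varepsilon$ in the worst case. By part (b), small coefficients and good overlap are not enough without the bound on the sum of squares.

### 5.3 The Measured Share and Observational Studies

When $\rho$ is uncertain, it can serve as the sensitivity parameter, with the correction reported over a range of values. Known unequal measurement probabilities $\rho_j\ge\rho$ reduce to Assumption 2 by keeping each measured covariate with probability $\rho/\rho_j$.

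Theorem 4.2 also applies to unmeasured confounding. Let $P$ and $Q$ be the covariate laws of the controls and the treated, and let $\delta$ be the outcome regression among controls. If treatment is ignorable given the complete list, then $\langle w,\delta\rangle$ is the mean untreated outcome of the treated. Under the hypotheses of that theorem, the rule therefore recovers the average effect on the treated from a random share of the confounders.

## 6 Conclusion

When covariates are measured at random with a known probability, and either selection or the effects follow a diffuse index model, the measured covariates determine the T-CACE in the limit. Dependence among covariates does not prevent this. It does defeat extrapolation from the path of adjusted estimates, and it can make any correction converge slowly.

Two questions remain. The first is the gap between the logarithmic lower bound and the much slower guarantee that our proof gives. The second is inference that accounts for the sampling of units as well as of covariates.

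# Supplementary Materials

## A Proofs in Section 3

**Proof of Theorem 3.1.** The rate $\bar p$ is known from the study. Apply Theorem 4.2, with tolerance $\varepsilon'$, to $\delta_Y/\bar p$ and to $\delta_D/\bar p$. Let $\hat\tau$ be the ratio of the two outputs, or zero if the denominator vanishes.

With probability at least $1-2\varepsilon'$, both outputs have error at most $6\varepsilon'$. The true denominator is at least $1/K$, and $|\tau|\le K^3$. If $6\varepsilon'\le1/(2K)$, it follows that $|\hat\tau-\tau|\le12K(1+K^3)\varepsilon'$. Take $\varepsilon'$ small enough. ∎

## B Proofs in Section 4

### B.1 Lemma 4.1 (Reproducing Polynomials of an Index)

We use induction on $r$. For $r=0$, take one batch with $a_1=\rho/4$ and $R(\mathbf A)=\Pi_{A_1}$. Then $M_B$ is an average of projections, each of which fixes $h$.

Let $r\ge1$. Choose an integer $T\ge16/(\rho\gamma^2)$ and put $q=\rho/(4T)$. By induction, there is a scheme for degree $r-1$ with accuracy $1/T$ and cost at most $\rho/(2T)$. Write $M'_B$ for its mean operators.

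A *round* draws a new batch $G$ at rate $q$, and runs a fresh copy of this scheme with $G$ added to all its batches. A round costs at most $\rho/T$. With base set $B$, its mean is

$$H=\mathbb E_GM'_{B\cup G},\qquad 0\preceq H\preceq I.$$

Define the Fejér polynomial $e$, of degree $T$, by

$$e(\sin^2\varphi)=\Big(\frac{\sin((T+1)\varphi)}{(T+1)\sin\varphi}\Big)^2.$$

We have $e(0)=1$. On $[0,1]$, we have $0\le e\le1$ and $\sqrt x\,e(x)\le\sqrt{xe(x)}\le1/T$.

Write $1-e(x)=\sum_{i=1}^Tp_ix^i$. Let $R_1,\dots,R_T$ be the operators of $T$ independent rounds. The new scheme is $\sum_ip_iR_1\cdots R_i$. It costs at most $\rho$, and by independence its mean is $M_B=I-e(H)$. This proves (a).

For (b), let $u=hL^\alpha$. If the monomial is nonconstant, write $L^\alpha=L_iL^{\alpha'}$ for some coordinate $i$. With $f_{j,i}$ the $i$th coordinate of $f_j$, set

$$h_G=\frac h{\lambda q}\sum_{j\in G}f_{j,i},\qquad u_G=h_GL^{\alpha'}.$$

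Pointwise in $X$,

$$\mathbb E_Gh_G^2=h^2\Big(L_i^2+\Big(\frac1{\lambda q}-1\Big)\sum_jf_{j,i}^2\Big)\le\frac{h^2\Lambda^2}q.$$

If the monomial is constant, set $h_G=u_G=h$. In both cases $h_G$ is a function of $(X_0,X_{B\cup G})$, $\mathbb E_Gu_G=u$, and

$$\mathbb E_G\|u_G\|^2\le\mathbb E_G\|h_G\Lambda^{r-1}\|^2\le\Omega^2,\qquad\Omega=\|h\Lambda^r\|/\sqrt q.$$

Take any $v\in L^2(P)$. By the induction hypothesis, Cauchy–Schwarz and $(M'_{B\cup G})^2\preceq M'_{B\cup G}$,

$$\begin{aligned}\langle u,v\rangle&=\mathbb E_G\langle u_G,M'_{B\cup G}v\rangle+\mathbb E_G\langle(I-M'_{B\cup G})u_G,v\rangle\\&\le\Omega\big(\langle v,Hv\rangle^{1/2}+\|v\|/T\big).\end{aligned}$$

Put $v=e(H)v_0$ with $\|v_0\|=1$. Then $\|v\|\le1$ and $\langle v,Hv\rangle^{1/2}\le1/T$. Taking the supremum over $v_0$ gives

$$\|e(H)u\|\le\frac{2\Omega}T=\frac{4\|h\Lambda^r\|}{\sqrt{\rho T}}\le\gamma\|h\Lambda^r\|.\qquad∎$$

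### B.2 Choice of the Scheme

**Lemma B.1.** Given $(K,\rho,\varepsilon)$, there is a scheme of cost at most $\rho$ with the following property. For every integer $s$ there is $\eta>0$ such that, whenever $w$ and $\delta$ satisfy the hypotheses of Theorem 4.2,

$$\big|\mathbb E_\lambda\Phi((\mathbf A\setminus V)\cup B)-\theta\big|\le\varepsilon$$

for all $\lambda\in[1,2]$ and all disjoint $B,V\subseteq[d]$ with $|V|\le s$.

The scheme does not depend on $s$. This is what allows $\eta$ to be chosen last.

*Proof.* Put $\varepsilon_1=\varepsilon/(4K)$. Let $f=F(X_0,L)$ be one of $w,\delta$ that lies in $\mathcal I(K,\eta)$.

By condition (a) and the Arzelà–Ascoli theorem, the possible functions $l\mapsto F(x_0,l)e^{-|l|^2/(2K)}$ form a totally bounded subset of $C_0(\mathbb R^k)$. Polynomials times this Gaussian are dense in $C_0(\mathbb R^k)$. Hence one finite list of polynomials approximates all of these functions to within $\varepsilon_1$. For each $x_0$, choose the first suitable member of the list. This gives

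$$\tilde F(x_0,l)=\sum_{|\alpha|\le r}h_\alpha(x_0)l^\alpha,\qquad\sum_\alpha\sup|h_\alpha|\le b,\qquad|F-\tilde F|\le\varepsilon_1e^{|l|^2/(2K)},$$

with $r$ and $b\ge1$ depending only on $(K,\varepsilon)$.

Condition (b) gives $\|f-\tilde F(X_0,L)\|\le\sqrt2\,\varepsilon_1$. It also gives $\|\Lambda^r\|\le b'$ for a constant $b'$ depending only on $(K,r)$. Take the scheme of Lemma 4.1 with this $r$ and with $\gamma=\varepsilon_1/(b(b'+1))$.

Let $L'$ and $\Lambda'$ be the versions of $L$ and $\Lambda$ that omit $V$. For every $p\ge2$, conditions (b) and (c) give

$$\mathbb E_P|f_j|^p\le\eta\,(\mathbb E_P|f_j|^{2p-2})^{1/2}\le C(K,p)\,\eta.$$

So for fixed $s$, every moment of $|L-L'|$ tends to zero uniformly as $\eta\to0$. Also $\Lambda'\le\Lambda+|L-L'|$. By Hölder's inequality, for small enough $\eta$,

$$\|\tilde F(X_0,L)-\tilde F(X_0,L')\|\le\varepsilon_1,\qquad\|(\Lambda')^r\|\le b'+1.$$

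Let $M=\mathbb E_\lambda R((\mathbf A\setminus V)\cup B)$. Lemma 4.1, applied to the list $[d]\setminus V$, gives $\|(I-M)\tilde F(X_0,L')\|\le\varepsilon_1$. Since $\|I-M\|\le1$, we obtain $\|(I-M)f\|\le4\varepsilon_1$. Since $M$ is self-adjoint,

$$|\langle w,(I-M)\delta\rangle|\le4K\varepsilon_1=\varepsilon,$$

whether $f$ is $w$ or $\delta$. ∎

Fix this scheme from now on. Then $|\Phi|\le C$, where $C$ is $K^2$ times the sum of the absolute coefficients of the scheme. Every atom of $\pi_\lambda$ has mass at least $c=\prod_ta_t$. All constants below are independent of $d$, $\eta$ and the population.

### B.3 Jumps along Increasing Sequences

Order arrays entrywise.

**Lemma B.2.** There are constants $\nu$ and $n_1$ such that the following hold.

- (a) Along any increasing sequence of arrays, at most $\nu$ of the increments of $\Phi$ exceed $\varepsilon$ in absolute value.
- (b) There are $n_1$ increasing $\{0,1\}$-valued functions $\mathbf g=(g_1,\dots,g_{n_1})$ such that $\mathbf g(\mathbf A)=\mathbf g(\mathbf A')$ implies $|\Phi(\mathbf A)-\Phi(\mathbf A')|\le2\varepsilon$.

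*Proof.* (a) Consider $v_k(\mathbf A)=P_k(\mathbf A)\cdots P_1(\mathbf A)v$, where $\|v\|\le1$ and each $P_i(\mathbf A)$ is an orthogonal projection increasing in $\mathbf A$. Let $\nu_k(t)$ be the largest possible number of increments of $v_k$ with norm above $t$. Clearly $\nu_0=0$.

Cut the sequence into segments. Start a new segment whenever $v_{k-1}$ is more than $t/4$ from its value at the start of the current one. There are at most $\nu_{k-1}(t/4)+1$ segments.

On a segment where $v_{k-1}$ starts at $u$, an increment of $v_k$ above $t$ forces an increment of $P_k(\mathbf A)u$ above $t/2$. The increments of $P_k(\mathbf A)u$ are orthogonal, and their squared norms sum to at most 1. Counting also the steps between segments,

$$\nu_k(t)\le\big(\nu_{k-1}(t/4)+1\big)\big(4/t^2+1\big)<\infty.$$

An increment of $\Phi$ above $\varepsilon$ forces an increment above $\varepsilon/C$ in one of the finitely many words, applied to $\delta/K$. This proves (a).

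(b) For each $\ell\in\varepsilon\mathbb Z\cap[-C,C]$, call an array *low* if $\Phi\le\ell$ and *high* if $\Phi>\ell+\varepsilon$. Let $N_\ell(\mathbf A)$ be the greatest length of an increasing sequence of arrays, all at most $\mathbf A$, that alternates high, low, high, and so on. The empty sequence is allowed.

The function $N_\ell$ is increasing, and it is at most $\nu+1$ by (a). It is odd at high arrays and even at low arrays, since otherwise $\mathbf A$ could be appended to a longest sequence.

If two values of $\Phi$ differ by more than $2\varepsilon$, then for some $\ell$ one array is low and the other is high. Their values of $N_\ell$ therefore differ. Take $\mathbf g$ to consist of the indicators $1\{N_\ell\ge i\}$, for $1\le i\le\nu+1$ and all these $\ell$. ∎

### B.4 Concentration Given a Few Covariates

We use Friedgut's theorem in the following form (Friedgut, 1998; O'Donnell, 2014, §10.3).

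> Let $g$ be a $\{0,1\}$-valued function of i.i.d. coordinates from a finite space whose atoms have mass at least $c$. Suppose $\sum_j\mathbb E\operatorname{Var}_j(g)\le I_0$, where $\operatorname{Var}_j$ is the variance over coordinate $j$ with the others fixed. Then for every $\kappa>0$, $g$ agrees with probability at least $1-\kappa$ with a function of a set of coordinates whose size is bounded in terms of $(c,I_0,\kappa)$.

**Lemma B.3.** For every $\kappa>0$ there is a constant $m_0(\kappa)$ with the following property. Let $\lambda$ be uniform on $[1,2]$, and let the columns of $\mathbf A$ be i.i.d. $\pi_\lambda$ given $\lambda$. For every increasing $\{0,1\}$-valued $g$, there is a set $J$ of at most $m_0(\kappa)$ columns such that redrawing the columns outside $J$, with the same $\lambda$, changes $g$ with probability at most $\kappa$. The same bound holds for every superset of $J$.

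*Proof.* Generate entry $(t,j)$ of $\mathbf A(\lambda)$ as $1\{U_{tj}\le\lambda a_t\}$, with independent uniform $U_{tj}$. Let $\mu(\lambda)=\mathbb E_\lambda g$. Call an entry *pivotal* if changing it changes $g$. The Margulis–Russo formula gives

$$\mu'(\lambda)=\sum_{t,j}a_t\,\mathbb P_\lambda\{(t,j)\text{ is pivotal}\}.$$

Split $[1,2]$ into $n_0=\lceil4/\kappa\rceil$ equal intervals. By the mean value theorem, interval $i$ contains a point $\lambda_i$ with $\mu'(\lambda_i)\le n_0$. At that point, the Efron–Stein inequality within each column gives $\sum_j\mathbb E\operatorname{Var}_j(g)\le n_0/\min_ta_t$.

By Friedgut's theorem, $g(\mathbf A(\lambda_i))$ agrees with a function of boundedly many columns, except with probability $1/n_0$. Let $J$ be the union of these $n_0$ sets of columns.

For $\lambda$ in interval $i$, monotonicity bounds $\mathbb P\{g(\mathbf A(\lambda))\ne g(\mathbf A(\lambda_i))\}$ by the increase of $\mu$ over that interval. The average of this bound over $\lambda$ is at most $1/n_0$. Thus $g(\mathbf A(\lambda))$ equals a function of $\lambda$ and the uniforms in the columns $J$, except with probability $2/n_0$. Two copies that share these variables disagree with probability at most $4/n_0\le\kappa$.

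The disagreement probability equals $2\mathbb E\operatorname{Var}(g\mid\lambda,\text{columns in }J)$, which cannot increase when $J$ grows. ∎

Now let $(A,\lambda,\mathbf A)$ have the joint law of §4.2. For a fixed set $J$, put

$$\mathbf A^J=\mathbf A\cup(A\cap J).$$

Given $\lambda$ and $A\cap J$, this array has columns of ones on $A\cap J$, columns of zeros on $J\setminus A$, and i.i.d. $\pi_\lambda$ columns elsewhere.

**Lemma B.4.** For every $\kappa>0$ there is an integer constant $m(\kappa)$ such that every population has a nonrandom set $J$, with $|J|\le m(\kappa)$, for which

$$\mathbb E\Big(\big|\Phi(\mathbf A^J)-\mathbb E[\Phi(\mathbf A^J)\mid\lambda,A\cap J]\big|-2\varepsilon\Big)_+\le\kappa.$$

*Proof.* Let $\mathbf g$ be as in Lemma B.2, and put $\kappa'=\kappa/(2C(n_1+2))$. We build sets $\emptyset=J_0\subseteq J_1\subseteq\cdots$.

Given $J_k$, take each component of $\mathbf g$ and each $B\subseteq J_k$. Fix the columns in $B$ to ones and those in $J_k\setminus B$ to zeros. Apply Lemma B.3 with $\kappa'$ to the resulting function of the other columns. Let $J_{k+1}$ be the union of $J_k$ and all the sets obtained. Then

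$$|J_{k+1}|\le|J_k|+2^{|J_k|}n_1m_0(\kappa').$$

The arrays $\mathbf A^{J_k}$ increase with $k$, so $\sum_i\mathbb Eg_i(\mathbf A^{J_k})$ is nondecreasing and lies in $[0,n_1]$. Hence for some $k\le n_1/\kappa'$,

$$\mathbb P\{\mathbf g(\mathbf A^{J_k})\ne\mathbf g(\mathbf A^{J_{k+1}})\}\le\kappa'. \tag{2}$$

Put $J=J_{k+1}$. Its size is bounded by a constant.

Keep $\lambda$, and for each $j\notin J$ redraw both its membership in $A$ and its column. Mark the new copy with a tilde. The set $A\cap J_k$ is independent of $\lambda$ and of the columns outside $J_k$. Conditioning on this set, the construction of $J$ gives

$$\mathbb P\{\mathbf g(\mathbf A^{J_k})\ne\mathbf g(\tilde{\mathbf A}^{J_k})\}\le n_1\kappa'.$$

Apply (2) to both copies. It follows that $\mathbf g(\mathbf A^J)=\mathbf g(\tilde{\mathbf A}^J)$ except with probability $(n_1+2)\kappa'$. By Lemma B.2(b),

$$\mathbb E\big(|\Phi(\mathbf A^J)-\Phi(\tilde{\mathbf A}^J)|-2\varepsilon\big)_+\le2C(n_1+2)\kappa'=\kappa.$$

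Given the original copy, the mean of $\Phi(\tilde{\mathbf A}^J)$ is $\mathbb E[\Phi(\mathbf A^J)\mid\lambda,A\cap J]$. Jensen's inequality completes the proof. ∎

### B.5 Theorem 4.2 (Consistency of the Stabilized Correction)

*The rule stops.* Suppose it makes $i\ge1$ enlargements. The arrays $\mathbf A\cup B_0,\dots,\mathbf A\cup B_i$ increase, so Lemma B.2(a) gives

$$2\varepsilon i<\sum_{k<i}|\Theta(B_{k+1})-\Theta(B_k)|\le\varepsilon i+2C\nu.$$

The rule therefore stops at some $i<n:=\lceil2C\nu/\varepsilon\rceil+1$, whatever the sizes $s_i$ are.

*Choice of constants.* Starting from $s_0=0$, define

$$\kappa_i=\varepsilon^2c^{s_i}/n,\qquad s_{i+1}=s_i+m(\kappa_i).$$

Then take $\eta$ from Lemma B.1 with $s=s_n$.

*A good event.* For $i<n$, let $J^{(i)}$ be the set given by Lemma B.4 for $\kappa_i$. Apply Lemma B.1 with $B=A\cap J^{(i)}$ and $V=J^{(i)}\setminus A$. It shows that the conditional mean in Lemma B.4 is always within $\varepsilon$ of $\theta$. Therefore

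$$E_i=\big(|\Phi(\mathbf A^{J^{(i)}})-\theta|-3\varepsilon\big)_+$$

has mean at most $\kappa_i$. By Markov's inequality and a union bound, with probability at least $1-\varepsilon$ over $A$,

$$\mathbb E[E_i\mid A]\le\varepsilon c^{s_i}\quad\text{for all }i<n. \tag{3}$$

*Accuracy on this event.* Fix an $A$ satisfying (3), and suppose the rule stops at step $i$. The set $B'=B_i\cup(A\cap J^{(i)})$ has size at most $s_{i+1}$. The stopping condition therefore gives $|\Theta(B')-\Theta(B_i)|\le2\varepsilon$.

Given $A$ and $\lambda$, the columns of $\mathbf A$ are independent. So $\mathbf A\cup B'$ has the law of $\mathbf A^{J^{(i)}}$ conditioned on every column of $\mathbf A$ in $B_i$ consisting of ones. Because $B_i\subseteq A$, this event has probability at least $c^{s_i}$ for every $\lambda$. Hence

$$|\Theta(B')-\theta|\le3\varepsilon+c^{-s_i}\,\mathbb E[E_i\mid A]\le4\varepsilon.$$

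Combining the two bounds gives $|\hat\theta-\theta|\le6\varepsilon$. ∎

### B.6 Proposition 4.3 (Inflated Weights)

Discard indices with $\chi_j=0$. The functions $\phi_T=\prod_{j\in T}(w_j-1)/\chi_j$ are orthonormal. With $b_T=\langle\phi_T,\delta\rangle$ and $\chi_T=\prod_{j\in T}\chi_j$,

$$\langle\tilde w,\delta\rangle=\sum_Tb_T\chi_T\rho^{-|T|}1\{T\subseteq A\}.$$

Its mean is $\sum_Tb_T\chi_T=\langle w,\delta\rangle$.

Let $\Delta_j$ be the difference between its values with and without $j$ in $A$. By Cauchy–Schwarz,

$$\mathbb E\Delta_j^2\le\Big(\sum_{T\ni j}\frac{b_T^2}{|T|}\Big)\frac{\chi_j^2}{\rho^2}\sum_{U\not\ni j}(|U|+1)\frac{\chi_U^2}{\rho^{|U|}}.$$

The last sum is at most $\sum_{s\ge0}(s+1)(K/\rho)^s/s!=(1+K/\rho)e^{K/\rho}$. The Efron–Stein inequality bounds the variance by $\rho(1-\rho)\sum_j\mathbb E\Delta_j^2$. Finally,

$$\sum_j\sum_{T\ni j}\frac{b_T^2}{|T|}=\sum_{T\ne\emptyset}b_T^2\le\operatorname{Var}_P(\delta).\qquad∎$$

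## C Proofs in Section 5

In both proofs, $X$ is centered Gaussian under $P$, and $L$ and $\delta$ are linear in $X$. Set

$$w=\exp\{L-\operatorname{Var}(L)/2\},\qquad D=Z,\qquad Y=Z\delta(X),$$

with $Z$ a fair coin. Assumption 1 holds. The law $Q$ has the same covariance as $P$ and has mean $\operatorname{Cov}(X,L)$. Thus

$$\tau=\operatorname{Cov}(L,\delta),\qquad\tau(B)=\operatorname{Cov}(L,\Pi_B\delta),\qquad\log\|\Pi_Bw\|^2=\operatorname{Var}(\Pi_BL).$$

Let $v=\operatorname{Var}(L)+\sum_j\operatorname{Var}(f_j)$, and suppose $v\le6$. By convexity, the expectation in condition (b) with $K=16$ is at most $(1-2v/16)^{-1/2}\le2$. In all the examples $\operatorname{Var}(L)\le3$ and $\|\delta\|^2\le2$, which gives condition (a) and the norm bounds in Assumption 3.

### C.1 Theorem 5.1 (Failure of Extrapolation from Benchmarks)

Put $\alpha=(1+\rho)/2$ and $m=\lceil\alpha n\rceil$. There are two independent groups of $n$ covariates. The first group consists of independent standard normals, and $L_1$ is their sum divided by $\sqrt n$. The second group differs between the two populations.

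- In population 1, it consists of independent standard normals, and $L_2$ is their sum divided by $\sqrt m$.
- In population 2, it is the vector $O\zeta$, where $\zeta\sim N(0,I_m)$ and $O$ is an $n\times m$ matrix with orthonormal columns. Here $L_2=\zeta_1=\sum_jO_{j1}(O\zeta)_j$.

In both, let $L=L_1+L_2$ and $\delta=L_1-(m/n)L_2$. Since $n/m\le2$, we have $v\le6$. With $v_i(B)=\operatorname{Var}(\Pi_BL_i)$,

$$\tau(B)=v_1(B)-(m/n)v_2(B),\qquad\log\|\Pi_Bw\|^2=v_1(B)+v_2(B).$$

Taking $B$ to be the complete list gives $\tau=0$ in population 1, and $\tau=1-m/n\to(1-\rho)/2$ in population 2.

By the law of large numbers, $v_1(A(t))\to t$ in both populations, and $v_2(A(t))\to t/\alpha$ in population 1.

For population 2, first draw $O$ from the Haar distribution. Any $k$ fixed rows, with $0<k<m$, span a uniformly distributed $k$-dimensional subspace of $\mathbb R^m$. The corresponding $v_2$ is the squared length of the projection of the first basis vector onto that subspace. It therefore has the $\mathrm{Beta}(k/2,(m-k)/2)$ law, with mean $k/m$ and variance at most $1/m$. Because $\rho<\alpha$, this gives $v_2(A(t))\to t/\alpha$ in probability for each $t\le\rho$.

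The functions $t\mapsto v_i(A(t))$ are monotone and their limits are continuous, so the convergence is uniform on $[0,\rho]$. The first column of $O$ is uniform on the sphere, so $\max_j|O_{j1}|\to0$ in probability. By Markov's inequality, there is a deterministic sequence of matrices along which both conclusions hold.

Hence $\eta\to0$ in both populations. The two displayed quantities converge uniformly to $0$ and to $t(1+1/\alpha)=t(3+\rho)/(1+\rho)$. ∎

### C.2 Theorem 5.2 (Lower Bounds)

Take $n$ chains of $m$ covariates, where $m=\max\{2,\lceil\log(2n)/\log(1/\rho)\rceil\}$. Let $\zeta_{ij}$ be independent standard normals. For $\kappa\ge1$ and signs $s_{ij}$, define

$$X_{i1}=\zeta_{i1},\qquad X_{ij}=\zeta_{ij}-\kappa s_{ij}\zeta_{i,j-1}\quad(2\le j\le m).$$

Put $\sigma_{i1}=1$ and $\sigma_{ij}=s_{i2}\cdots s_{ij}$. For $\beta>0$, let

$$L=\beta\sum_i\zeta_{im},\qquad\delta=b\sum_{i,j}\kappa^j\sigma_{ij}\zeta_{ij},\qquad b=\Big(n\sum_{j=1}^m\kappa^{2j}\Big)^{-1/2}.$$

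Solving the recursion shows that the coefficient of $X_{ij}$ in $L$ is $\pm\beta\kappa^{m-j}$. Each term of the index therefore has norm at most $\sqrt2\beta\kappa^m$.

We now list the parameters of the observed laws.

- $\operatorname{Var}(\delta)=1$.
- $\operatorname{Cov}(X_{ij},\delta)$ equals $b\kappa$ for $j=1$, and $0$ otherwise.
- The target mean of $X_{ij}$ equals $\beta$ for $j=m$, and $0$ otherwise.
- The variance of $X_{ij}$ equals $1$ for $j=1$, and $1+\kappa^2$ otherwise.
- The only nonzero covariances between distinct covariates are $\operatorname{Cov}(X_{ij},X_{i,j-1})=-\kappa s_{ij}$.

The observed laws thus depend on $s_{ij}$ only if both $X_{ij}$ and $X_{i,j-1}$ are measured.

Consider two priors. Under the first, the signs are uniform subject to $\sigma_{im}=1$ for every $i$. Under the second, they are uniform subject to $\sigma_{im}=-1$ for every $i$. The T-CACE is $\Delta$ under the first prior and $-\Delta$ under the second, where

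$$\Delta=\beta\sqrt n\,\kappa^m\Big(\sum_{j=1}^m\kappa^{2j}\Big)^{-1/2}.$$

With probability at least $1-n\rho^m\ge1/2$, no chain is fully measured. Each chain then has a sign on which the observed laws do not depend. The remaining signs are independent and uniform under both priors, so the output of any rule has the same distribution under both.

Every number is at distance at least $\Delta$ from one of $\pm\Delta$. Averaged over the two priors, the probability of an error of at least $\Delta$ is therefore at least $1/4$. This must also hold for some fixed choice of signs.

For (a), take $\kappa=1$, $n=\lceil2/\eta^2\rceil$ and $\beta=(nm)^{-1/2}$. Then $v\le3$, each term has norm at most $\eta$, and $\Delta=1/m$.

For (b), take $\kappa=\rho^{-1/4}$ and $\beta=n^{-1/2}$. Then $L$ is standard normal, so the weakened condition (b) holds. Each term has norm at most $\sqrt2\,\kappa^2(2n)^{1/4}n^{-1/2}$, which is below $\eta$ for large $n$. Finally, $\Delta\ge(1-\kappa^{-2})^{1/2}=(1-\sqrt\rho)^{1/2}$. ∎
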